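\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[margin=1.05in]{geometry}
\usepackage{enumitem}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black,urlcolor=blue!50!black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\mathrm H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Sc}{\mathfrak S}
\newcommand{\Rc}{\mathcal R}
\newcommand{\St}{\mathcal S}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
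\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\grad}{grad}

\title{Functional inequalities for optimal plans\\ and the Ma--Trudinger--Wang condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the Ma--Trudinger--Wang (MTW) condition by a Poincar\'e inequality for optimal plans. Let $c$ be a smooth, twisted and nondegenerate cost. Consider two smooth positive densities on uniformly $c$-convex domains, which are $\kappa_0$- and $\kappa_1$-strongly log-concave in the $c$-exponential charts at the pairs of points matched by the optimal plan. Fix $K\geq0$. We prove that all such plans with $\sqrt{\kappa_0\kappa_1}>K$ satisfy the sharp Euclidean Poincar\'e inequality, with its constant multiplied by $(1-K/\sqrt{\kappa_0\kappa_1})^{-1}$, if and only if the cross-curvature of $c$ satisfies
\[
 \Sc(\xi,\eta)\geq-K\,\|\xi\|\,\|\eta\|\,|c_{xy}(\xi,\eta)|.
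\]
On compact sets, this holds for some $K$ exactly when the MTW condition holds. When that condition fails, no multiple of the Euclidean constant is enough. If the log-concavity holds at all pairs of points, we also prove a dimension-free Talagrand inequality under the strict MTW condition, and one with the Euclidean constant under nonnegative cross-curvature. This applies to Wasserstein geodesics on products of spheres. Finally, on every non-flat Riemannian manifold, Bakry--\'Emery lower bounds for two measures on small convex balls give no bound on the Poincar\'e constants of their interior interpolants.
\end{abstract}

\section{Introduction}

This paper asks which geometries allow functional inequalities to pass from two measures to the optimal transport between them. For a single measure, the relevant notion is Ricci curvature. We show that for two measures it is the curvature introduced by Ma, Trudinger and Wang in the regularity theory of optimal maps. We first describe the background and the results. Precise definitions are collected under Notation below.

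The question comes from Euclidean space. Let $\mu_i$ be $\kappa_i$-strongly log-concave on $\R^n$, $i=0,1$, and let $(\mu_t)$ be the Wasserstein geodesic joining them. Then the Poincar\'e and Talagrand constants of $\mu_t$ satisfy
\begin{equation}\label{eq:euclid}
 \sqrt{C_P(\mu_t)}\leq\sqrt{\mathsf T_2(\mu_t)/2}\leq
 \frac{1-t}{\sqrt{\kappa_0}}+\frac{t}{\sqrt{\kappa_1}}.
\end{equation}
The bound on $C_P$ is due to Han and Zhu \cite{HZ1} and answers a question of Aishwarya and Rotem \cite{AR}. The stronger bound on $\mathsf T_2$ is due to Gozlan, Malamut and Waldspurger \cite{GMW}. When $\mu_0=\mu_1=e^{-V}\mathrm{vol}$, both bounds hold on complete Riemannian manifolds under the Bakry--\'Emery condition $\Ric+\Hess V\geq\kappa$, see \cite{BE,OV}. One might therefore expect \eqref{eq:euclid} to extend under this condition. Theorem~\ref{thm:flat} shows that it extends to no non-flat manifold, whatever constant is put on the right-hand side.

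The regularity theory suggests a different hypothesis. A cost $c$ attaches to each source point $x$ a chart $y\mapsto-d_xc(x,y)$ of the target, and conversely. For the squared distance, these are the normal coordinates. Ma, Trudinger and Wang \cite{MTW,TW} proved that optimal maps between smooth positive densities are smooth, provided that the domains are uniformly convex in these charts and that a fourth order tensor $\Sc$, the cross-curvature, satisfies
\begin{equation}\label{eq:MTW}\tag{MTW}
 \Sc(\xi,\eta)\geq0\qquad\text{whenever}\quad B(\xi,\eta):=-c_{xy}(\xi,\eta)=0.
\end{equation}
Loeper \cite{Loeper} showed that \eqref{eq:MTW} is necessary for the continuity of optimal maps. The stronger condition $\Sc\geq0$, called nonnegative cross-curvature, was studied by Kim and McCann \cite{KM1,KM2}. We work in the setting of \cite{TW}, and we read the log-concavity of the densities in the same charts as the convexity of the domains.

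Our main result is Theorem~\ref{thm:main}. Suppose that the two densities are $\kappa_0$- and $\kappa_1$-strongly log-concave in this sense at the points of the support of the optimal plan $\pi$. For each $K\geq0$, we prove that
\begin{equation}\label{eq:poincare}
 \sqrt{\Var_\pi(f)}\leq
 \Bigl(1-\frac{K}{\sqrt{\kappa_0\kappa_1}}\Bigr)^{-1/2}
 \left[\Bigl(\frac1{\kappa_0}\int\|d_xf\|^2\dd\pi\Bigr)^{1/2}
 +\Bigl(\frac1{\kappa_1}\int\|d_yf\|^2\dd\pi\Bigr)^{1/2}\right]
\end{equation}
holds for all such plans with $\sqrt{\kappa_0\kappa_1}>K$ \emph{if and only if}
\begin{equation}\label{eq:MTWK}\tag{$\mathrm{MTW}_K$}
 \Sc(\xi,\eta)\geq-K\,\|\xi\|\,\|\eta\|\,|B(\xi,\eta)|\qquad\text{for all }\xi,\eta.
\end{equation}
The constant in \eqref{eq:poincare} involves neither the dimension nor any upper bound on the densities or their derivatives. Condition \eqref{eq:MTWK} is of the type used by Loeper and Villani \cite{LV}. On a compact set, it holds for some $K$ exactly when \eqref{eq:MTW} holds. In the opposite direction, Theorem~\ref{thm:failure} shows that if \eqref{eq:MTW} fails, then $\kappa\,C_P(\pi)$ is unbounded as $\kappa=\kappa_0=\kappa_1\to\infty$. There are thus three cases. The Euclidean constant is valid under nonnegative cross-curvature, and only then. It is asymptotically valid under \eqref{eq:MTW}. Otherwise, no multiple of it is valid. The known characterizations of these curvature conditions use the continuity of optimal maps or convexity properties of the cost and its potentials \cite{Loeper,FKM1,LTV}. We are not aware of an earlier one by a functional inequality.

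\medskip

We next turn to Talagrand's inequality, assuming now that log-concavity holds at all pairs of points of the two domains. Theorem~\ref{thm:T2} gives a dimension-free inequality as soon as $\Sc\geq-2\lambda B^2$ for some $\lambda\geq0$. This covers the strict form of \eqref{eq:MTW} used in \cite{MTW}. It also covers nonnegative cross-curvature, with the Euclidean constant. For instance, Corollary~\ref{cor:spheres} shows that \eqref{eq:euclid} holds for smooth measures $e^{-V_i}\mathrm{vol}$ on a product of any number of spheres $S^n$, with
\[
 \kappa_i=\frac{n-1}3-\|(\Hess V_i)_-\|_\infty-\max_j\|\nabla_jV_i\|_\infty,
\]
provided that these two numbers are positive.

The proofs build on several earlier ideas. The scheme for the direct part of Theorem~\ref{thm:main} is that of Han and Zhu \cite{HZ1,HZ2}. One solves a Poisson equation in the Hessian metric of Kolesnikov \cite{Kol2}, and applies a Bochner formula at each end of the transport. For general costs, this metric and the associated connections appear in \cite{KMW,WY}. The new point is that, under \eqref{eq:MTW}, the negative part of the curvature term is controlled by the product of the velocities at the two ends, so the two Bochner inequalities can be closed together. For Theorem~\ref{thm:T2}, we use the crossed coupling of \cite{GMW} and a weighted form of the two-map inequality of Kolesnikov \cite{Kol1}. The case $\lambda=0$ of the latter is close to Sei's Jacobian inequality on spheres \cite{Sei}.

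Two questions remain open. We do not know whether Theorem~\ref{thm:T2} has an analogue under \eqref{eq:MTW} alone. Moreover, our converse statements use measures whose log-concavity is checked only along the plan. We do not claim that \eqref{eq:MTW} is still necessary when log-concavity is required at all pairs of points.

Section~\ref{sec:poincare} contains the characterization, and Section~\ref{sec:T2} the Talagrand inequality. The counterexamples are constructed in Sections~\ref{sec:failure} and~\ref{sec:flat}.

\subsection*{Notation}
For a probability measure $\mu$ on a Riemannian manifold, $C_P(\mu)$ and $\mathsf T_2(\mu)$ are the best constants in
\[
 \Var_\mu(f)\leq C_P(\mu)\int|df|^2\dd\mu,\qquad
 W_2^2(\mu,\nu)\leq\mathsf T_2(\mu)\Ent(\nu\mid\mu),
\]
where $f\in C_c^\infty$, $\nu$ is a probability measure and $\Ent$ is the relative entropy. One has $2C_P\leq\mathsf T_2$. The constant $C_P$ is lower semicontinuous under weak convergence. On a complete manifold, it is infinite when the support is disconnected.

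Let $M_0,M_1$ be Riemannian manifolds of dimension $n\geq2$, with norms $|\cdot|$. Let $c$ be a smooth function on $M_0\times M_1$, and put $b=-c$. We always assume that $c$ is twisted and nondegenerate, meaning that the maps
\[
 P_x=d_xb(x,\cdot):M_1\to T_x^*M_0,\qquad Q_y=d_yb(\cdot,y):M_0\to T_y^*M_1
\]
are diffeomorphisms onto their images. In particular, $M_0$ and $M_1$ have global coordinates. Indices before and after a comma denote derivatives in $x$ and in $y$, and $(b^{k,a})$ is the inverse of $(b_{a,k})$. For $\xi\in T_xM_0$ and $\eta\in T_yM_1$, set
\[
 B(\xi,\eta)=b_{a,i}\xi^a\eta^i,\qquad
 \Sc(\xi,\eta)=\bigl(b_{ae,ij}-b_{ae,k}b^{k,m}b_{m,ij}\bigr)\xi^a\xi^e\eta^i\eta^j.
\]
These expressions do not depend on the coordinates, and $x$ and $y$ play symmetric roles in them. If $A(x,p)=b_{xx}(x,P_x^{-1}p)$ and $q=dP_x(\eta)=B(\cdot,\eta)$, then
\begin{equation}\label{eq:App}
 \Sc(\xi,\eta)=\bigl(A_{pp}[q,q]\bigr)(\xi,\xi).
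\end{equation}
At the point $(x,y)$, we measure vectors in the charts:
\[
 \|\xi\|=|dQ_y(\xi)|,\qquad\|\eta\|=|dP_x(\eta)|.
\]
The dual norms, which appear in \eqref{eq:poincare}, are denoted in the same way. On a compact set, \eqref{eq:MTW} implies \eqref{eq:MTWK} for some $K$. Indeed, for unit vectors $\xi,\eta$, one can make $B(\xi,\eta)$ vanish by moving $\xi$ a distance $O(|B(\xi,\eta)|)$, and $\Sc$ is locally Lipschitz.

A pair of probability measures $(\mu_0,\mu_1)$ is \emph{regular} if each $\mu_i$ has a smooth positive density on a smooth compact domain $\Omega_i\subset M_i$, and if the sets $P_x(\Omega_1)$, $x\in\Omega_0$, and $Q_y(\Omega_0)$, $y\in\Omega_1$, are convex with positively curved boundary. Its unique optimal plan is denoted by $\pi$. Write $e^{-V_x(p)}\dd p$ for the image of $\mu_1$ under $P_x$, and define a quadratic form on $T_yM_1$ by
\[
 \Rc_1(\eta)=D^2V_x(P_xy)[q,q],\qquad q=dP_x(\eta).
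\]
The form $\Rc_0$ on $T_xM_0$ is defined in the same way from $\mu_0$ and $Q_y$. Both depend on $(x,y)$. For $\kappa_0,\kappa_1>0$, the pair is \emph{$(\kappa_0,\kappa_1)$-log-concave on} a set $G\subset\Omega_0\times\Omega_1$ if
\[
 \Rc_0(\xi)\geq\kappa_0\|\xi\|^2,\qquad\Rc_1(\eta)\geq\kappa_1\|\eta\|^2\qquad\text{at every point of }G.
\]
For the quadratic cost on $\R^n$, this is the usual strong log-concavity, whether $G=\spt\pi$ or $G=\Omega_0\times\Omega_1$.

We use the following theorem of Trudinger and Wang \cite{TW}, see also \cite[Chapter~12]{Villani}. If the pair is regular and \eqref{eq:MTW} holds on $\Omega_0\times\Omega_1$, then $\pi$ is induced by a smooth diffeomorphism $T:\Omega_0\to\Omega_1$. There are smooth potentials with $\phi(x)+\phi^*(y)\geq b(x,y)$, with equality on the graph of $T$, and
\begin{equation}\label{eq:w}
 d\phi(x)=P_x(Tx),\qquad w:=D^2\phi-A(x,d\phi)=B(\cdot,DT\,\cdot)\ \text{ is positive definite}.
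\end{equation}

On a complete Riemannian manifold $M$, we take $c=d^2/2$ and open sets $M_0,M_1\subset M$ whose product avoids the cut locus. Then $P_x=\exp_x^{-1}$, and the Wasserstein geodesic is $\mu_t=(Z_t)_\#\pi$, where
\begin{equation}\label{eq:Z}
 Z_t(x,y)=\exp_x(tP_xy)=\exp_y((1-t)Q_yx).
\end{equation}
We say that $M$ satisfies \eqref{eq:MTW} if this condition holds outside the cut locus. Such a manifold has nonnegative sectional curvature \cite{Loeper}. By Rauch's theorem, $d\exp_x$ then has norm at most $1$ on the injectivity domain.

\section{Poincar\'e inequality and the MTW condition}\label{sec:poincare}

This section is devoted to the following equivalence.

\begin{theorem}[Characterization of cross-curvature lower bounds]\label{thm:main}
For every $K\geq0$, the following statements are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Condition \eqref{eq:MTWK} holds on $M_0\times M_1$.
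\item If a regular pair is $(\kappa_0,\kappa_1)$-log-concave on $\spt\pi$ and $\sqrt{\kappa_0\kappa_1}>K$, then \eqref{eq:poincare} holds for every smooth $f$ on $M_0\times M_1$.
\end{enumerate}
For a given pair as in \textup{(ii)}, inequality \eqref{eq:poincare} only requires \eqref{eq:MTWK} on $\Omega_0\times\Omega_1$.
\end{theorem}

Both implications rest on a Bochner formula. Let $T:\Omega_0\to\Omega_1$ be a diffeomorphism satisfying \eqref{eq:w}. We identify its graph with $\Omega_0$ and with $\Omega_1$. A tangent vector to the graph is a pair $(v_0,v_1)$ with $v_1=DT\,v_0$, and its squared length for the metric $w$ is $B(v_0,v_1)$. This metric is therefore unchanged when source and target are exchanged.

Let $\nabla$ be the connection on $\Omega_1$ which coincides, at the point $y=Tx$, with ordinary differentiation in the chart $P_x$. Its Christoffel symbols are $\Gamma^k_{ij}(T^{-1}y,y)$, where $\Gamma^k_{ij}=b^{k,a}b_{a,ij}$. We write $\dv$ for the divergence with respect to $\mu_1$, and we set
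\[
 \St(\eta)=\sum_{m=1}^n\Sc(e_m,\eta),
\]
where $(e_m)$ is any $w$-orthonormal basis of $T_xM_0$.

\begin{lemma}[Bochner formula]\label{lem:bochner}
Every smooth vector field $v$ on $\Omega_1$ satisfies
\begin{equation}\label{eq:bochner}
 \dv(\nabla_vv)-d(\dv v)(v)=\tr\bigl((\nabla v)^2\bigr)+\Rc_1(v)+\St(v).
\end{equation}
If $v$ is a gradient for the metric $w$, then $\tr((\nabla v)^2)\geq0$.
\end{lemma}

\begin{proof}
Fix $y_0=Tx_0$, and let $D$ be the flat connection of the chart $P_{x_0}$. In this chart, $\dv v=\partial_iv^i-dV_{x_0}(v)$, and differentiation gives
\[
 \dv(D_vv)-d(\dv v)(v)=\tr\bigl((Dv)^2\bigr)+D^2V_{x_0}[v,v].
\]
At $y_0$, the right-hand side equals $\tr((\nabla v)^2)+\Rc_1(v)$. Put $S=T^{-1}$. The field $\nabla_vv-D_vv$ has components $\bigl(\Gamma^k_{ij}(Sy,y)-\Gamma^k_{ij}(x_0,y)\bigr)v^iv^j$. It vanishes at $y_0$, and its divergence there is
\[
 \partial_kS^e\,\partial_{x^e}\Gamma^k_{ij}\,v^iv^j
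 =\partial_kS^e\,b^{k,a}\bigl(b_{ae,ij}-b_{ae,l}\Gamma^l_{ij}\bigr)v^iv^j.
\]
By \eqref{eq:w}, the matrix $(\partial_kS^e\,b^{k,a})$ is $w^{-1}$. The last expression is thus $\St(v)$, which proves \eqref{eq:bochner}.

If $v$ is the $w$-gradient of $u$, viewed as a function of $x$, then $b_{a,k}(x,Tx)\,v^k(Tx)=\partial_au$. Differentiating in $x^e$, we get
\[
 b_{a,k}\,(\nabla_lv^k)\,\partial_eT^l=\partial_a\partial_eu-b_{ae,k}v^k.
\]
The right-hand side is symmetric in $a$ and $e$, and the left-hand side is the matrix $w\,DT^{-1}(\nabla v)DT$. Hence $\nabla v$ is self-adjoint for $w$ and has real eigenvalues.
\end{proof}

For the squared distance and $T=\mathrm{Id}$, one has $\Rc_1=\Hess V+\frac13\Ric$ and $\St=\frac23\Ric$. In this case, \eqref{eq:bochner} is the usual weighted Bochner formula.

\subsection{Proof of Theorem \ref{thm:main}: sufficiency}

Assume \eqref{eq:MTWK} on $\Omega_0\times\Omega_1$. By the theorem of Trudinger and Wang, the graph of $T$, equipped with $w$ and $\pi$, is a smooth, compact and connected weighted manifold with boundary. Suppose that $\int f\dd\pi=0$. Solving the Neumann problem on this manifold gives a smooth $w$-gradient field $(v_0,v_1)$ which is tangent to the boundary and has divergence $f$. Thus $v_i$ has divergence $f$ with respect to $\mu_i$, for $i=0,1$.

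Let $y=Tx\in\partial\Omega_1$. The vector $\nabla_{v_1}v_1(y)$ is the acceleration, in the chart $P_x$, of an integral curve of $v_1$. This curve stays in the boundary of the convex set $P_x(\Omega_1)$, so its acceleration does not point outward. Therefore $\int\dv(\nabla_{v_1}v_1)\dd\mu_1\leq0$. Integrating \eqref{eq:bochner} and using the second part of the lemma, we obtain
\begin{equation}\label{eq:side}
 \int f^2\dd\pi\geq\kappa_1\int\|v_1\|^2\dd\pi+\int\St(v_1)\dd\pi.
\end{equation}

At a point where $v_0\neq0$, choose a $w$-orthonormal basis with $e_1=v_0/\sqrt{B(v_0,v_1)}$. For $m\geq2$, we have $B(e_m,v_1)=w(e_m,v_0)=0$, and so $\Sc(e_m,v_1)\geq0$. It follows that
\[
 \St(v_1)\geq\frac{\Sc(v_0,v_1)}{B(v_0,v_1)}\geq-K\|v_0\|\,\|v_1\|.
\]
Set $a_i^2=\kappa_i\int\|v_i\|^2\dd\pi$ and $\theta=K/\sqrt{\kappa_0\kappa_1}$. By \eqref{eq:side}, and by the same argument with source and target exchanged,
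\[
 a_1^2-\theta a_0a_1\leq\int f^2\dd\pi,\qquad a_0^2-\theta a_0a_1\leq\int f^2\dd\pi.
\]
The inequality for the larger of $a_0,a_1$ gives $(1-\theta)\max(a_0,a_1)^2\leq\int f^2\dd\pi$. On the other hand,
\[
 \int f^2\dd\pi=-\int\bigl(d_xf(v_0)+d_yf(v_1)\bigr)\dd\pi
 \leq a_0\Bigl(\frac1{\kappa_0}\int\|d_xf\|^2\dd\pi\Bigr)^{1/2}
 +a_1\Bigl(\frac1{\kappa_1}\int\|d_yf\|^2\dd\pi\Bigr)^{1/2}.
\]
These two estimates give \eqref{eq:poincare}.\qed

\subsection{Proof of Theorem \ref{thm:main}: necessity}

Assume (ii). Fix a point $(x_0,y_0)$ and vectors with $\|\xi\|=\|\eta\|=1$ and $B(\xi,\eta)>0$. By homogeneity and continuity, it is enough to prove that $\Sc(\xi,\eta)\geq-KB(\xi,\eta)$. We first choose the optimal map. We then put on its graph measures for which the spectral gap of $\mu_1$ is at most $\kappa_1+\St(\eta)$, up to a small error.

\smallskip\noindent\emph{The map.}
Let $\xi_2,\dots,\xi_n$ be a basis of $\ker B(\cdot,\eta)$. For $\delta>0$, define a positive definite matrix $w_0$ by
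\[
 w_0^{-1}=\frac{\xi\otimes\xi}{B(\xi,\eta)}+\delta\sum_{m\geq2}\xi_m\otimes\xi_m.
\]
Choose a smooth $\phi$ with $d\phi(x_0)=P_{x_0}y_0$ and $D^2\phi(x_0)=b_{xx}(x_0,y_0)+w_0$. Near $x_0$, \eqref{eq:w} defines a diffeomorphism $T$, and at $x_0$ we have
\[
 DT\,\xi=\eta,\qquad\St(\eta)=\frac{\Sc(\xi,\eta)}{B(\xi,\eta)}+O(\delta).
\]
For $x$ in a small coordinate ball, the function $\phi-b(\cdot,Tx)$ is convex on this ball and has a critical point at $x$. Hence every probability measure on this piece of the graph is an optimal plan. Since $\delta$ is arbitrary, it remains to show that $\St(\eta)\geq-K$.

\smallskip\noindent\emph{The measures.}
The graph carries the two metrics $g_0=\|v_0\|^2$ and $g_1=\|v_1\|^2$. Take a hypersurface through $y_0$ which is $g_1$-orthogonal to $\eta$ at $y_0$. Extend $\eta$ along it, with vanishing covariant derivative at $y_0$, and follow the $\nabla$-geodesics with these initial velocities. This gives coordinates $(s,z)\in\R\times\R^{n-1}$, centered at $y_0$, in which $v=\partial_s$ satisfies
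\[
 \nabla_vv=0,\qquad v(0)=\eta,\qquad\nabla v(0)=0,\qquad g_1(v,\partial_{z_j})(0)=0.
\]
Write $\varrho^2=s^2+|z|^2$. We choose, in this order, $\varepsilon\in(0,1/4)$, a large $\Lambda\geq1/\varepsilon$ and a small $r\leq1/\Lambda$. We then let $N\to\infty$. The constants $C$, and those in $O(\cdot)$, do not depend on these four parameters.

Let $U_0$ solve $\partial_s^2U_0=g_1(v,v)$, with $U_0=\partial_sU_0=0$ on $\{s=0\}$, and set
\[
 U=U_0+\varepsilon s^4+\frac\Lambda2(1+\varepsilon s^2)|z|^2,\qquad G=\nabla^2U-g_1.
\]
On $\{\varrho\leq r\}$, we have $|dU|=O(\Lambda\varrho)=O(1)$. The symbols $\Gamma^k_{ss}$ vanish and $\Gamma^k_{sz_j}=O(\varrho)$. Therefore
\[
 G_{ss}=\varepsilon(12s^2+\Lambda|z|^2),\qquad G_{sz_j}=O(\varrho),\qquad G_{z_iz_j}=\Lambda\delta_{ij}+O(1).
\]
For $\Lambda$ large, the value of $G$ on a vector $(\dot s,\dot z)$ is thus at least
\begin{equation}\label{eq:G}
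 \varepsilon\varrho^2\dot s^2-C\varrho|\dot s||\dot z|+(\Lambda-C)|\dot z|^2\geq|\dot z|^2.
\end{equation}

Let $\pi_N$ be the probability measure on the graph proportional to $e^{-NU}\mathbf 1_{\{\varrho\leq r\}}\dd s\dd z$. The image of a sufficiently small ball under a diffeomorphism has positively curved convex boundary, uniformly over compact families of diffeomorphisms. So the marginals of $\pi_N$ form a regular pair when $r$ is small.

Along the graph, $\Rc_1=N\nabla^2U+E$, where the smooth form $E$ is the form $\Rc_1$ of the measure $\mathrm ds\dd z$. Put $e=E(\eta)$. For $r$ small, $E-(e-\varepsilon)g_1$ is positive on $\partial_s$ throughout the ball. By \eqref{eq:G}, for $N$ large,
\[
 \Rc_1\geq\kappa_1g_1,\qquad\kappa_1=N+e-\varepsilon.
\]
In the same way, $\Rc_0$ is $N$ times the Hessian of $U$ for the connection given by the charts $Q_y$, plus a fixed form. Since $dU(0)=0$, this Hessian equals $\dot s^2+\Lambda|\dot z|^2$ at the origin. As $g_0(v,v)(0)=\|\xi\|^2=1$, it is at least $(1-\varepsilon)g_0$ there when $\Lambda$ is large. For $r$ small and $N$ large, we get
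\[
 \Rc_0\geq\kappa_0g_0,\qquad\kappa_0=(1-2\varepsilon)N.
\]
Applied to functions of $y$ alone, (ii) now gives
\begin{equation}\label{eq:gap}
 \ell_N\Var_{\pi_N}(f)\leq\int\|df\|^2\dd\pi_N,\qquad
 \ell_N=\kappa_1-K\sqrt{\frac{\kappa_1}{\kappa_0}}=N+e-\varepsilon-\frac K{\sqrt{1-2\varepsilon}}+o(1).
\end{equation}

\smallskip\noindent\emph{The test function.}
The origin is the unique minimum of $U$ and is nondegenerate. By Laplace's method, $\pi_N$ gives exponentially small mass to the complement of any neighborhood of $0$, and
\[
 N\int s^2\dd\pi_N\to1,\qquad N\Lambda\int|z|^2\dd\pi_N\to n-1.
\]
Let $\tilde v=\chi v$, where the cutoff $\chi$ is supported in $\{\varrho<r\}$ and equals $1$ near $0$. Then $I_N:=\int\|\tilde v\|^2\dd\pi_N\to1$. Integrating \eqref{eq:bochner} and using $\nabla v(0)=0$, we find
\begin{equation}\label{eq:expansion}
 \int(\dv\tilde v)^2\dd\pi_N=NI_N+(n+11)\varepsilon+e+\St(\eta)+o(1).
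\end{equation}
Take
\[
 f(s,z)=\int_0^sg_1(v,v)(s',0)\dd s'+\sum_jg_1(v,\partial_{z_j})(s,0)\,z_j.
\]
Its $g_1$-gradient equals $v$ on $\{z=0\}$, so $\|v-\grad f\|\leq C|z|$. Hence $J_N:=\int\|\tilde v-\grad f\|^2\dd\pi_N$ satisfies $NJ_N\leq C\varepsilon+o(1)$. Integration by parts and \eqref{eq:gap} give
\[
 2\int df(\tilde v)\dd\pi_N=-2\int f\dv\tilde v\dd\pi_N
 \leq\int\|df\|^2\dd\pi_N+\frac1{\ell_N}\int(\dv\tilde v)^2\dd\pi_N,
\]
that is, $\ell_N(I_N-J_N)\leq\int(\dv\tilde v)^2\dd\pi_N$. Insert \eqref{eq:expansion}, subtract $NI_N$ and let $N\to\infty$. This yields
\[
 -\frac K{\sqrt{1-2\varepsilon}}\leq\St(\eta)+C\varepsilon.
\]
Letting $\varepsilon\to0$ ends the proof.\qed

\medskip

For the squared distance, the inequality passes to the Wasserstein geodesic.

\begin{corollary}\label{cor:geodesic}
Let $M$ be a complete Riemannian manifold satisfying \eqref{eq:MTW}. Let $(\mu_0,\mu_1)$ be a regular pair which is $(\kappa_0,\kappa_1)$-log-concave on $\spt\pi$, and let $K\geq0$ be such that \eqref{eq:MTWK} holds on $\Omega_0\times\Omega_1$. If $\sqrt{\kappa_0\kappa_1}>K$, then
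\[
 \sqrt{C_P(\mu_t)}\leq\Bigl(1-\frac K{\sqrt{\kappa_0\kappa_1}}\Bigr)^{-1/2}
 \left(\frac{1-t}{\sqrt{\kappa_0}}+\frac t{\sqrt{\kappa_1}}\right),\qquad t\in[0,1].
\]
\end{corollary}

\begin{proof}
By \eqref{eq:Z} and Rauch's theorem, $|d_xZ_t(\xi)|\leq(1-t)\|\xi\|$ and $|d_yZ_t(\eta)|\leq t\|\eta\|$. Apply \eqref{eq:poincare} to $f\circ Z_t$.
\end{proof}

\section{Talagrand inequality under cross-curvature lower bounds}\label{sec:T2}

In this section, we assume that, for some $\lambda\geq0$,
\begin{equation}\label{eq:lambda}
 \Sc(\xi,\eta)\geq-2\lambda B(\xi,\eta)^2\qquad\text{on }\Omega_0\times\Omega_1.
\end{equation}
This implies \eqref{eq:MTW}. By compactness, it holds for some $\lambda$ under the strict MTW condition, which asks that $\Sc(\xi,\eta)>0$ for all nonzero $\xi,\eta$ with $B(\xi,\eta)=0$. Let $L$ be the least constant such that $|\xi|\leq L\|\xi\|$ and $|\eta|\leq L\|\eta\|$ on $\Omega_0\times\Omega_1$, and set
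\[
 \Delta=\max_{x,x'\in\Omega_0,\ y,y'\in\Omega_1}\bigl[b(x,y)+b(x',y')-b(x,y')-b(x',y)\bigr].
\]

\begin{theorem}[Talagrand inequality for optimal plans]\label{thm:T2}
Let $(\mu_0,\mu_1)$ be a regular pair which is $(\kappa_0,\kappa_1)$-log-concave on all of $\Omega_0\times\Omega_1$. Assume \eqref{eq:lambda}, and put
\[
 C_*=e^{3\lambda\Delta/2}\Bigl(1+\frac{3\lambda L}{\sqrt{\kappa_0\kappa_1}}\Bigr),
\]
so that $C_*=1$ when $\lambda=0$. For every probability measure $\rho$ with $H=\Ent(\rho\mid\pi)<\infty$, there are random pairs $(X_0,X_1)\sim\pi$ and $(Y_0,Y_1)\sim\rho$ such that
\begin{equation}\label{eq:coupling}
 \E|Q_{Y_1}X_0-Q_{Y_1}Y_0|^2\leq\frac{2C_*^2H}{\kappa_0},\qquad
 \E|P_{X_0}X_1-P_{X_0}Y_1|^2\leq\frac{2C_*^2H}{\kappa_1}.
\end{equation}
In particular, $\mathsf T_2(\pi)\leq2C_*^2L^2(\kappa_0^{-1}+\kappa_1^{-1})$. If $c=d^2/2$ on a complete manifold of nonnegative sectional curvature, then, for all $t\in[0,1]$ and all probability measures $\nu$,
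\begin{equation}\label{eq:T2}
 W_2(\mu_t,\nu)\leq\sqrt2\,C_*\left(\frac{1-t}{\sqrt{\kappa_0}}+\frac t{\sqrt{\kappa_1}}\right)\sqrt{\Ent(\nu\mid\mu_t)}.
\end{equation}
\end{theorem}

We need to compare two optimal maps with a common source. For the quadratic cost and $\lambda=0$, the next lemma is Kolesnikov's inequality \cite{Kol1}. When $\lambda>0$, convex combinations of potentials need not define optimal maps \cite{FKM1}. We therefore compare the two Monge--Amp\`ere equations directly, as in \cite{CE}, and absorb the negative curvature in an exponential weight.

\begin{lemma}[Weighted two-map inequality]\label{lem:two-map}
Assume \eqref{eq:lambda}. Let $(\sigma,\mu)$ and $(\sigma,f\mu)$ be regular pairs on $\Omega_0\times\Omega_1$, with potentials $\alpha,\beta$ and optimal maps $T_\alpha,T_\beta$. Suppose that the form $\Rc_1$ of $\mu$ is at least $\kappa\|\cdot\|^2$ on $\Omega_0\times\Omega_1$. Then $u=\beta-\alpha$ satisfies
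\[
 \frac\kappa2\int|du|^2e^{\lambda u}\dd\sigma\leq\int\log f(T_\beta)\,e^{\lambda u}\dd\sigma.
\]
\end{lemma}

\begin{proof}
Let $e^{-V_x(p)}\dd p$ be the image of $\mu$ under $P_x$, and define
\[
 F(\phi)=\log\det\bigl(D^2\phi-A(x,d\phi)\bigr)-V_x(d\phi).
\]
By \eqref{eq:w}, $e^{F(\phi)}\dd x$ is the pullback of $\mu$ by the map $x\mapsto P_x^{-1}(d\phi(x))$. This has two consequences. First, $F(\beta)-F(\alpha)=-\log f(T_\beta)$. Second, differentiating the pullback along $\alpha+su$ at $s=0$ gives
\[
 \tr\bigl(w_\alpha^{-1}(D^2u-A_p[du])\bigr)-dV_x[du]=\dv_\sigma v,\qquad v=w_\alpha^{-1}du,
\]
where $A_p$ and $dV_x$ are evaluated at $d\alpha$. Indeed, the velocity of the map is $DT_\alpha v$.

The segment from $d\alpha(x)$ to $d\beta(x)$ lies in $P_x(\Omega_1)$. By Taylor's formula, \eqref{eq:App} and \eqref{eq:lambda},
\[
 w_\beta-w_\alpha\leq D^2u-A_p[du]+\lambda\,du\otimes du,\qquad
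 V_x(d\beta)-V_x(d\alpha)\geq dV_x[du]+\frac\kappa2|du|^2.
\]
Since $\log\det w_\beta-\log\det w_\alpha\leq\tr(w_\alpha^{-1}(w_\beta-w_\alpha))$, we obtain
\[
 \frac\kappa2|du|^2-\log f(T_\beta)\leq\dv_\sigma v+\lambda\,du(v)=e^{-\lambda u}\dv_\sigma(e^{\lambda u}v).
\]
If $x\in\partial\Omega_0$, then $DT_\alpha v(x)$ is the initial velocity of a curve which starts from $T_\alpha x\in\partial\Omega_1$ and stays in $\Omega_1$. So $v$ does not point outward, and $\int\dv_\sigma(e^{\lambda u}v)\dd\sigma\leq0$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:T2}]
Write $\rho=f\pi$. We may assume that $f$ is smooth and positive on the graph. The general case follows by approximating $f$ in $L^1$ and in entropy, and taking a weak limit of the couplings. We view $f$ as a function on $\Omega_0$ or on $\Omega_1$, so that $\rho$ has marginals $\nu_i=f\mu_i$.

Let $\alpha$ be the potential from $\mu_0$ to $\mu_1$, and $\beta$ the potential from $\mu_0$ to $\nu_1$. Following \cite{GMW}, take
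\[
 X_0\sim\mu_0,\qquad X_1=T_\alpha X_0,\qquad Y_1=T_\beta X_0,\qquad Y_0=T_\alpha^{-1}Y_1.
\]
Then $(X_0,X_1)\sim\pi$ and $(Y_0,Y_1)\sim\rho$. Put $u=\beta-\alpha$ and $u^*=\alpha^*-\beta^*$. The two expectations in \eqref{eq:coupling} are $\E|du^*(Y_1)|^2$ and $\E|du(X_0)|^2$. We apply Lemma~\ref{lem:two-map} with source $\mu_0$, and then, after exchanging $x$ and $y$, with source $\nu_1$. With $\omega_1=e^{\lambda u(X_0)}$ and $\omega_0=e^{\lambda u^*(Y_1)}$, this gives
\begin{equation}\label{eq:weighted}
 \frac{\kappa_1}2\E\bigl[\omega_1|du(X_0)|^2\bigr]\leq\E[\omega_1\log f(Y_0)],\qquad
 \frac{\kappa_0}2\E\bigl[\omega_0|du^*(Y_1)|^2\bigr]\leq\E[\omega_0\log f(Y_0)].
\end{equation}
If $\lambda=0$, both right-hand sides equal $H$, and \eqref{eq:coupling} is proved.

For $\lambda>0$, we must remove the weights. The duality relations at $Y_1=T_\beta X_0=T_\alpha Y_0$ give
\begin{equation}\label{eq:sandwich}
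 u(X_0)\leq u^*(Y_1)\leq u(Y_0).
\end{equation}
Used at $T_\beta x$ and $T_\alpha x'$, they also give $u(x)-u(x')\leq\Delta$. Add a constant to $\beta$, and subtract it from $\beta^*$, so that $\omega=e^{\lambda u}$ has $\mu_0$-integral $1$. Then $\omega$, $\omega_0$ and $\omega_1$ take values in $[\Theta^{-1},\Theta]$, where $\Theta=e^{\lambda\Delta}$. By \eqref{eq:sandwich},
\[
 (\omega_i-1)\log f(Y_0)\leq|\omega(Y_0)-1|\log_+f(Y_0)+|\omega(X_0)-1|\log_-f(Y_0).
\]
Let $h=f\log f-f+1\geq0$, so that $\int h\dd\mu_0=H$. Where $f\leq1$, we have $f\log^2f\leq2h$, because the difference $2h-f\log^2f$ is decreasing in $f$ and vanishes at $f=1$. Where $f\geq1$, Bernstein's bound $(f-1)^2\leq2h+\frac23(f-1)h$ gives $f\log f\leq\sqrt{2h}+2h$. Put $m=\|\omega-1\|_{L^2(\mu_0)}$ and recall that $Y_0\sim f\mu_0$. The Cauchy--Schwarz inequality yields
\begin{align*}
 \E[\omega_i\log f(Y_0)]
 &\leq H+2(\Theta-1)H+m\Bigl(\int_{f\geq1}2h\dd\mu_0\Bigr)^{1/2}+m\Bigl(\int_{f<1}2h\dd\mu_0\Bigr)^{1/2}\\
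 &\leq\Theta^2H+2m\sqrt H=:R.
\end{align*}
In any fixed chart $Q_y$, $y\in\Omega_1$, the measure $\mu_0$ is $\kappa_0$-strongly log-concave on a convex set. Hence $C_P(\mu_0)\leq L^2/\kappa_0$, and the first inequality in \eqref{eq:weighted} gives
\[
 m^2\leq\frac{L^2\lambda^2\Theta}{\kappa_0}\,\E\bigl[\omega_1|du(X_0)|^2\bigr]\leq2\delta^2\Theta R,\qquad\delta=\frac{\lambda L}{\sqrt{\kappa_0\kappa_1}}.
\]
Thus $R\leq\Theta^2H+3\delta\Theta\sqrt{HR}$, and so $R\leq\Theta^2(1+3\delta)^2H$. Since $\omega_i\geq\Theta^{-1}$, \eqref{eq:weighted} implies \eqref{eq:coupling}. The bound on $\mathsf T_2(\pi)$ follows, because $P_x^{-1}$ and $Q_y^{-1}$ are $L$-Lipschitz on the convex sets $P_x(\Omega_1)$ and $Q_y(\Omega_0)$.

In the Riemannian case, let $\nu=k\mu_t$ and take $\rho=(k\circ Z_t)\pi$. Then $(Z_t)_\#\rho=\nu$ and $H=\Ent(\nu\mid\mu_t)$. The convex sets $tP_x(\Omega_1)$ and $(1-t)Q_y(\Omega_0)$ lie in injectivity domains, so the exponential maps are $1$-Lipschitz on them. Passing through the point $Z_t(X_0,Y_1)$ and using \eqref{eq:Z}, we get
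\[
 d\bigl(Z_t(X_0,X_1),Z_t(Y_0,Y_1)\bigr)\leq t\,|P_{X_0}X_1-P_{X_0}Y_1|+(1-t)\,|Q_{Y_1}X_0-Q_{Y_1}Y_0|.
\]
Taking $L^2$ norms gives \eqref{eq:T2}.
\end{proof}

The last step only involves the pairs $(X_0,X_1)$, $(X_0,Y_1)$ and $(Y_0,Y_1)$, each of which is optimally coupled. For this reason, the proof also works globally on spheres, although $Z_t$ is singular at the cut locus.

\begin{corollary}[Products of spheres]\label{cor:spheres}
Let $M=(S^n)^k$ be a product of unit spheres, with $n\geq2$ and $k\geq1$. Let $\mu_i=e^{-V_i}\mathrm{vol}$, $i=0,1$, be probability measures with $V_i$ smooth. Assume that $\Hess V_i\geq-a_i$, with $a_i\geq0$, and that the gradient of $V_i$ in each factor has norm at most $a_i'$. If
\[
 \kappa_i:=\frac{n-1}3-a_i-a_i'>0,\qquad i=0,1,
\]
then \eqref{eq:T2} holds with $C_*=1$.
\end{corollary}

\begin{proof}
Outside the cut locus, $\Sc\geq0$ by \cite{KM2}. By \cite{Loeper2,FKM2}, optimal maps between smooth positive densities on $M$ are smooth diffeomorphisms whose graphs avoid the cut locus. The injectivity domains are products of balls, hence convex. So the proofs of Lemma~\ref{lem:two-map} and of \eqref{eq:T2} apply with $\lambda=0$ and without boundary terms, once we know that $\mu_i$ is $\kappa_i$-strongly log-concave in every normal chart. Here the approximation of the density is performed in the final $W_2$ bound.

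In a normal chart at $x$, the potential of $\mu_i$ is
\[
 V_i(\exp_xp)-(n-1)\sum_{j=1}^k\log\frac{\sin|p_j|}{|p_j|}.
\]
By Euler's product formula, $-\log(\sin r/r)$ is a power series in $r^2$ with positive coefficients and first term $r^2/6$. The second term is therefore $\frac{n-1}3$-convex. For the first term, consider $\gamma(s)=\exp_x(p+sq)$. Its components are $\gamma_j(s)=e^{J(p_j)+sJ(q_j)}x_j$, where $J(q_j)=q_jx_j^{\mathsf T}-x_jq_j^{\mathsf T}$ is skew-symmetric with operator norm $|q_j|$. Duhamel's formula gives $|\dot\gamma_j|\leq|q_j|$ and $|\ddot\gamma_j|\leq|q_j|^2$. Hence $(V_i\circ\gamma)''\geq-(a_i+a_i')|q|^2$.
\end{proof}

\begin{remark}
For a spin model $V=-\sum_{j<l}J_{jl}\,x_j\cdot x_l$ with $\max_j\sum_l|J_{jl}|\leq J$, one can take $a=2J$ and $a'=J$. The corollary thus applies to any two such models with $J<(n-1)/9$, with a constant independent of the number of spins.
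\end{remark}

\section{A counterexample when the MTW condition fails}\label{sec:failure}

If \eqref{eq:MTW} fails, Theorem~\ref{thm:main} rules out \eqref{eq:poincare} for every $K$. We now show that the inequality cannot be repaired by any constant factor.

\begin{theorem}[Loss of functional inequalities without MTW]\label{thm:failure}
Suppose that \eqref{eq:MTW} fails at $(x_0,y_0)$. Then there are regular pairs $(\mu_0^j,\mu_1^j)$, with domains shrinking to $x_0$ and $y_0$, and numbers $\kappa^j\to\infty$ with the following properties. The $j$-th pair is $(\kappa^j,\kappa^j)$-log-concave on the support of its optimal plan $\pi^j$, and
\[
 \kappa^j\,C_P(\pi^j)\longrightarrow\infty.
\]
If $c=d^2/2$, then also $\kappa^j\,C_P(\mu_t^j)\to\infty$ for every $t\in(0,1)$. The same limits hold for $\mathsf T_2$.
\end{theorem}

Here and in the next section, we use a standard stability property of supports.

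\begin{lemma}\label{lem:stability}
Let $E$ be a closed Euclidean ball. Let $b^j\to b$ in $C^1(E\times E)$, and let $\mu_i^j\to\mu_i$ weakly, where $\mu_0,\mu_1$ have positive densities on $E$. The dual problem for $(b,\mu_0,\mu_1)$ has a Lipschitz solution $(\phi,\psi)$, unique up to additive constants. Every neighborhood of the contact set $\{\phi(x)+\psi(y)=b(x,y)\}$ contains, for $j$ large, the support of every optimal plan for $(b^j,\mu_0^j,\mu_1^j)$.
\end{lemma}

\begin{proof}
Given one optimal plan, every Lipschitz dual solution satisfies $d\phi(x)=d_xb(x,y)$ and $d\psi(y)=d_yb(x,y)$ almost everywhere for this plan. This gives uniqueness. The approximating problems have dual solutions which, after normalization, are uniformly bounded and uniformly Lipschitz. Their uniform limit points solve the limiting dual problem. So every limit of points of their contact sets lies in the limiting contact set.
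\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
\emph{A model cost.} Choose $\xi,\eta$ with $B(\xi,\eta)=0$ and $\Sc(\xi,\eta)=-1$. As in \cite{FKM3}, we use $Q_{y_0}$ and $P_{x_0}$ as coordinates, and subtract from $b$ a function of $x$ and a function of $y$. After affine changes of variables, we have $x_0=y_0=0$, $\xi=e_1$, $\eta=e_2$ and
\[
 b(x,y)=x\cdot y+\sum_{a,e,i,j}x_ax_ey_iy_j\,R_{aeij}(x,y),\qquad R_{1122}(0,0)=-\frac14,
\]
with smooth functions $R_{aeij}$. For $r>0$, define
\[
 b^r(x,y)=r^{-4}\,b\bigl((rx_1,r^3x_2,r^2x'),(r^3y_1,ry_2,r^2y')\bigr),
\]
where $x',y'$ are the last $n-2$ coordinates. As $r\to0$, these functions converge in $C^\infty_{\mathrm{loc}}$ to
\[
 b^0(x,y)=x\cdot y-\tfrac14x_1^2y_2^2.
\]
None of these operations changes the optimal plans, the affine structures given by the charts, or the forms $\Rc_i$.

For $b^0$, the inverse of $P_x$ is $p\mapsto p+\frac12x_1p_2^2\,e_1$, which has Jacobian $1$. Thus, if $\mu_i=e^{-V_i}\dd x$,
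\begin{equation}\label{eq:model}
 \Rc_1(\dot y)=D^2V_1[\dot y,\dot y]+x_1\,\partial_1V_1\;\dot y_2^2,\qquad
 \Rc_0(\dot x)=D^2V_0[\dot x,\dot x]+y_2\,\partial_2V_0\;\dot x_1^2.
\end{equation}
Let $E$ be the centered closed ball of radius $1/2$. By \eqref{eq:model}, the function $|\cdot|^2$ has a positive definite Hessian on $E$ in all the charts based at points of $E$. Hence smooth positive densities on $E$ form regular pairs for $b^0$, and for $b^r$ when $r$ is small.

\smallskip\noindent\emph{The measures.} For $\varepsilon\in(0,1)$, let $\mu_i$ be proportional to $e^{-V_i}\mathbf 1_E$, where
\[
 V_0(x)=\frac{x_1^2}{2\varepsilon^2}+\sum_{a\neq1}\frac{x_a^2}{2\varepsilon^8},\qquad
 V_1(y)=\frac{y_2^2}{2\varepsilon^2}+\sum_{i\neq2}\frac{y_i^2}{2\varepsilon^8}.
\]
The problem for $b^0$ is invariant under the simultaneous change of sign of $x_1$ and $y_1$. By uniqueness, the potential $\phi$ is even in $x_1$. Let $(x,y)$ be a contact point, and let $\bar x$ be the reflection of $x$. Then
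\[
 b^0(x,y)=\phi(\bar x)+\psi(y)\geq b^0(\bar x,y)=b^0(x,y)-2x_1y_1.
\]
So $x_1y_1\geq0$ on the contact set, and likewise $x_2y_2\geq0$. By \eqref{eq:model}, both forms $\Rc_i$ are at least $\varepsilon^{-2}I$ on this set. By Lemma~\ref{lem:stability} and continuity, we can choose $r=r(\varepsilon)\leq\varepsilon$ so small that $|b^r-b^0|\leq\varepsilon^5$ on $E\times E$ and that, for the cost $-b^r$,
\[
 \Rc_0,\Rc_1\geq\tfrac12\varepsilon^{-2}I\qquad\text{on the support of the optimal plan }\pi^\varepsilon.
\]
A Euclidean unit vector in the rescaled coordinates has norm $O(r)$ for the original norms $\|\cdot\|$. For the original cost, the pair is therefore $(\kappa,\kappa)$-log-concave on the support of its plan, with $\kappa=c_0(r\varepsilon)^{-2}$ and $c_0>0$ independent of $\varepsilon$.

\smallskip\noindent\emph{The limit.} For every coupling of $\mu_0$ and $\mu_1$, the integral of $x\cdot y$ is $O(\varepsilon^5)$. So $\pi^\varepsilon$ minimizes the integral of $x_1^2y_2^2$ up to $O(\varepsilon^5)$. The variables $x_1/\varepsilon$ and $y_2/\varepsilon$ converge to standard Gaussians, with all their moments. Along a sequence $\varepsilon\to0$, they converge jointly in law to a pair $(S,S')$ of standard Gaussians which minimizes $\E[S^2S'^2]$. The variables $S^2$ and $S'^2$ are then antimonotone. If $\Phi$ is the distribution function of $|S|$, the law of $(S,S')$ is carried by
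\[
 \{(s,s'):\Phi(|s|)+\Phi(|s'|)=1\}.
\]
This closed set does not meet the axis $\{s=0\}$, and $S$ takes both signs. So the support of the law is disconnected.

In the unscaled coordinates, $(x,y)/(r\varepsilon)$ converges in law to $(S\xi,S'\eta)$. The limit has infinite Poincar\'e constant, and the Riemannian metric is comparable to the Euclidean one. By lower semicontinuity, $C_P(\pi^\varepsilon)/(r\varepsilon)^2\to\infty$, which is the first claim.

Now let $c=d^2/2$ and $t\in(0,1)$. In coordinates centered at $Z_t(x_0,y_0)$, the variable $Z_t/(r\varepsilon)$ converges in law to $S\,d_xZ_t(\xi)+S'\,d_yZ_t(\eta)$. It suffices to check that these two vectors are linearly independent. We have
\[
 c(x,y)=\min_z\Bigl[\frac{c(x,z)}t+\frac{c(z,y)}{1-t}\Bigr],
\]
with minimizer $z=Z_t(x,y)$. Let $\mathcal Q\geq0$ be the Hessian of the bracket in $z$ at this point. Implicit differentiation gives $B=\mathcal Q(d_xZ_t\,\cdot\,,d_yZ_t\,\cdot)$. Since $B$ is nondegenerate, $\mathcal Q$, $d_xZ_t$ and $d_yZ_t$ are invertible. The two vectors are thus nonzero and orthogonal for the positive definite form $\mathcal Q$.
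\end{proof}

Theorem~\ref{thm:main}, Corollary~\ref{cor:geodesic} and Theorem~\ref{thm:failure} give the qualitative form of the characterization.

\begin{corollary}\label{cor:equivalence}
A cost satisfies \eqref{eq:MTW} if and only if every point of $M_0\times M_1$ has a neighborhood $\mathcal O$ and a constant $C$ with the following property. For every $\kappa\geq C$, and every regular pair with $\Omega_0\times\Omega_1\subset\mathcal O$ which is $(\kappa,\kappa)$-log-concave on $\spt\pi$,
\[
 C_P(\pi)\leq C/\kappa.
\]
Likewise, a complete Riemannian manifold satisfies \eqref{eq:MTW} if and only if this property holds at every pair of points outside the cut locus, with $\mu_{1/2}$ in place of $\pi$ in the last inequality.
\end{corollary}

\section{A counterexample on every non-flat manifold}\label{sec:flat}

We finally show that log-concavity in normal charts cannot be replaced by the Bakry--\'Emery condition, even on the sphere. The interpolation in \cite{GMW} is disconnected because the endpoints are bent curves. On a curved manifold, two geodesic segments are enough.

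\begin{theorem}[Bakry--\'Emery bounds do not propagate]\label{thm:flat}
Let $M$ be a complete Riemannian manifold whose curvature tensor is nonzero at a point $o$, and let $\kappa>0$. Every neighborhood of $o$ contains two convex geodesic balls $\Omega_0,\Omega_1$ carrying regular pairs $\mu_i^k=e^{-V_i^k}\mathbf 1_{\Omega_i}\mathrm{vol}$, $k\geq1$, such that
\[
 \Ric+\Hess V_i^k\geq\kappa\quad\text{on }\Omega_i,\qquad
 \lim_{k\to\infty}C_P(\mu_t^k)=\infty\quad\text{for every }t\in(0,1).
\]
\end{theorem}

On a flat manifold, \eqref{eq:euclid} applies inside every sufficiently small ball. The local validity of \eqref{eq:euclid} under Bakry--\'Emery bounds, with any constant factor, thus characterizes flatness. A different characterization of flatness, among closed Ricci-flat manifolds and by proximal maps, is given in \cite{HZ2}.

\begin{proof}
\emph{Two geodesics.} Let $e_1,e_2$ be orthonormal vectors at $o$ which span a plane of sectional curvature $\sigma\neq0$. Put $\gamma_0(s)=\exp_o(se_1)$ and $\gamma_1(u)=\exp_o\bigl(u(\theta e_1+\sqrt{1-\theta^2}\,e_2)\bigr)$. The Taylor expansion of the squared distance gives
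\[
 \beta(s,u):=-\tfrac12d^2(\gamma_0(s),\gamma_1(u))
 =-\frac{s^2+u^2}2+\theta su+\frac\sigma6(1-\theta^2)s^2u^2+O\bigl((|s|+|u|)^5\bigr),
\]
with a remainder which is smooth in $(s,u,\theta)$. Fix a small $r>0$. Since $\beta_{su}(r,r)=\theta+O(r^2)$, there is $\theta=O(r^2)$ such that $\beta_{su}(r,r)=0$. The numbers $A_0=\beta_{ssu}(r,r)$ and $A_1=\beta_{suu}(r,r)$ both equal $\frac23\sigma r+O(r^2)$, so $A_0A_1>0$. Up to a function of $s$ and a function of $u$, we get
\begin{equation}\label{eq:cubic}
 \frac{6A_0A_1}{a^3}\,\beta\Bigl(r+\frac{as}{A_0},r+\frac{au}{A_1}\Bigr)\longrightarrow(s+u)^3
 \qquad\text{in }C^1([-1,1]^2),\quad\text{as }a\downarrow0.
\end{equation}

\smallskip\noindent\emph{The cubic problem.} Consider the maximization of $\E(s+u)^3$ over the couplings of two uniform laws on $[-1,1]$. Problems of this kind are solved in \cite{Uckelmann}, and we include the argument. The function $F(z)=\max(z^3,\frac34z+\frac14)$ is convex, since $z^3-\frac34z-\frac14=(z-1)(z+\frac12)^2$ shows that it is affine for $z\leq1$ and equal to $z^3$ for $z\geq1$. Therefore
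\[
 (s+u)^3\leq F(s+u)\leq\tfrac12F(2s)+\tfrac12F(2u).
\]
Equality holds throughout exactly on the union of the two disjoint segments
\[
 \Sigma_-=\{s+u=-\tfrac12,\ -1\leq s\leq\tfrac12\},\qquad
 \Sigma_+=\{s=u,\ \tfrac12\leq s\leq1\}.
\]
This union carries a coupling of the two uniform laws. It is thus the contact set of the dual solution.

\smallskip\noindent\emph{The measures.} Let $(\tau,z)$ be Fermi coordinates along $\gamma_i$, centered at $x_i=\gamma_i(r)$, and put $\Psi_i=(1+\Lambda\tau^2)|z|^2$. On the set where $16\Lambda(\tau^2+|z|^2)\leq1$, we have $|D\Psi_i|\leq3|z|$ and
\begin{align*}
 D^2\Psi_i[(\dot\tau,\dot z),(\dot\tau,\dot z)]
 &\geq2|\dot z|^2-8\Lambda|\tau||z||\dot\tau||\dot z|+2\Lambda|z|^2\dot\tau^2\\
 &\geq|\dot z|^2+\Lambda|z|^2\dot\tau^2\geq\Lambda|z|^2(\dot\tau^2+|\dot z|^2).
\end{align*}
The Christoffel symbols are $O(|z|)$. So we can fix $\Lambda$ so large that $\Hess\Psi_i\geq0$ near $x_i$. Also fix $\kappa'$ so large that $\Ric+\kappa'\Hess d^2(\cdot,x_i)\geq\kappa$ near $x_i$. Let $\Omega_i$ be the closed ball with center $x_i$ and radius $a/|A_i|$, and set
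\[
 V_i^k=k\Psi_i+\kappa'd^2(\cdot,x_i)+\text{constant}.
\]
For $a$ small, the balls are convex, the pairs are regular and the curvature bound holds for every $k$. As $k\to\infty$, the measure $\mu_i^k$ converges weakly to a measure $\mu_i^\infty$ on the geodesic segment $\{z=0\}\cap\Omega_i$, with density proportional to $(1+\Lambda\tau^2)^{-(n-1)/2}e^{-\kappa'\tau^2}$.

In the variables of \eqref{eq:cubic}, the measures $\mu_i^\infty$ tend to the uniform law on $[-1,1]$ as $a\to0$. By Lemma~\ref{lem:stability}, we can fix $a$ so small that every optimal plan between $\mu_0^\infty$ and $\mu_1^\infty$ is supported in the union of small disjoint neighborhoods of $\Sigma_-$ and $\Sigma_+$. The support meets both neighborhoods, since its first projection is $[-1,1]$. It is therefore disconnected.

Fix $t\in(0,1)$. Every limit point of the optimal plans $\pi^k$ is an optimal plan $\pi^\infty$ between $\mu_0^\infty$ and $\mu_1^\infty$. The continuous map $Z_t$ is injective on the compact set $\spt\pi^\infty$, because distinct geodesics of an optimal plan do not meet at an interior time \cite[Chapter~8]{Villani}. Thus every limit point $(Z_t)_\#\pi^\infty$ of $(\mu_t^k)$ has disconnected support. Lower semicontinuity gives $C_P(\mu_t^k)\to\infty$.
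\end{proof}

\end{document}
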